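# Fixing Overconfidence at a Finite Distance: An Optimal Extension for Bayesian Neural Nets, and Why It Cannot Be Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) residual can make a Bayesian ReLU network maximally uncertain in the limit of infinite distance from the training data. Actual outliers, however, lie at a finite distance. We determine, up to constant factors, what it costs a Bayesian classifier to guarantee low confidence beyond a fixed distance $r$ from its data. We first extend an arbitrary prior with infinitely many local ReLU features, so that the exact posterior prediction is exactly uniform beyond distance $r$ from every dataset. On a cluster of $n$ points of radius $\rho\le r/4$ in $\mathbb R^N$, the added log-loss is at most of order
$$\min\Big\{n,\ 1+\Delta+\sqrt{\Delta\min\{N,\log n\}}\Big\},\qquad \Delta=N\rho^2/r^2 .$$
We then show that no prior does better, even if it only has to keep its far-away confidence below 99% and is designed with knowledge of the true labeling. Finally, GP classifiers with such a guarantee lose at least order $\min\{n,e^{\Omega(\Delta)}\}$, and a similar obstruction holds for posterior variances. At a fixed ratio $r/\rho$, the cost per cluster is thus constant for non-Bayesian predictors, linear in the dimension for the best Bayesian one, and exponential for GPs.

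## 1 Introduction

ReLU networks become arbitrarily confident as an input is scaled to infinity [1]. A Gaussian posterior over the weights mitigates this [2]. Kristiadi, Hein and Hennig [3] remove the problem by adding a GP built from infinitely many ReLU features. Under a linearization and a probit approximation, their ReLU-GP residual (RGPR) has uniform confidence in the limit along every ray from the center of the data.

For detecting outliers one needs more: a radius beyond which the confidence is low, whatever the training set. Outside the Bayesian framework, finite radii are available. Meinke and Hein [4] obtain one from a fitted density model, and one can also simply overrule the classifier at distant inputs. But a main motivation for Bayesian neural networks (BNNs) is that such uncertainty should follow from the posterior itself. This leaves three questions. Can an exact posterior give the guarantee? How much predictive performance must it give up near the data? Is a GP the right tool?

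We answer all three.

1. Every prior has an infinite-feature extension whose exact predictions are uniform beyond distance $r$, with an explicit bound on the added log-loss (Theorem 2).
2. This bound is optimal among all priors, up to constant factors, in the dimension, the radii, the sample size and the number of data clusters (Theorem 4).
3. GP priors are exponentially worse (Theorems 6 and 7).

For a fixed number of classes and a fixed ratio between $r$ and the cluster radius, the results read as follows.

| Predictor with the guarantee | Worst-case log-loss on a cluster of $n$ points in $\mathbb R^N$ |
|---|---|
| Best non-Bayesian rule | $\Theta(1)$ |
| Best prior | $\Theta(\min\{n,N\})$ |
| Any GP classifier | $\Omega(\min\{n,e^{cN}\})$ |

The main contribution is the lower bound for arbitrary priors. It assumes no architecture, stationarity, smoothness or independence. It also proves, for exact Bayesian prediction, a form of the tension between in-distribution performance and outlier detection that was observed empirically in [3].

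## 2 Background

**Notation.** Inputs lie in $\mathbb R^N$, and the $C\ge2$ classes are identified with $\mathbb Z_C$. We write $B(x,r)$ for the closed Euclidean ball and $u_+=\max\{u,0\}$. A point is **far** from a dataset $\mathcal D=(x_m,y_m)_{m=1}^M$ if its distance to every $x_m$ exceeds $r$. Every point is far from the empty dataset.

### 2.1 Bayesian Classifiers

A **prior** is the law of a jointly measurable random function $q$ from $\mathbb R^N$ to the probability simplex on $\mathbb Z_C$. For a BNN, $q(x)=\mathrm{softmax}(f_\theta(x))$ with random $\theta$. The evidence, the predictive distribution and the log-loss are
$$Z(\mathcal D)=\mathbb E\prod_{m}q_{y_m}(x_m),\qquad p(y\mid x,\mathcal D)=\frac{Z(\mathcal D\cup(x,y))}{Z(\mathcal D)},\qquad \mathcal L(\mathcal D)=-\log Z(\mathcal D).$$
By the chain rule, $\mathcal L(\mathcal D)$ is the total loss from predicting each label given the preceding ones. No approximation of the posterior is used in this paper.

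### 2.2 Overconfidence at a Finite Distance

Let $1/C\le\kappa<1$. A prior is **$(r,\kappa)$-aware** if
$$\max_y\, p(y\mid x_*,\mathcal D)\le\kappa\quad\text{whenever $Z(\mathcal D)>0$ and $x_*$ is far from }\mathcal D. \tag{1}$$
The case $\kappa=1/C$ is uniform confidence, while $\kappa=0.99$ only excludes near-certainty.

A prior that ignores the data satisfies (1), so the question is how well an aware prior can learn. Fix $0<\rho\le r/4$ and integers $1\le K\le M$. A dataset is **$(K,\rho)$-clustered** if $K$ balls of radius $\rho$ cover its inputs. Every dataset has this property for some $K$. Put
$$\Delta=\frac{N\rho^2}{r^2},\qquad \psi(n)=\min\Big\{n,\ 1+\Delta+\sqrt{\Delta\min\{N,\log n\}}\Big\}\quad(n\ge1).$$

For comparison, consider the rule that predicts uniformly at far points and follows a given BNN elsewhere. It intervenes at most once per cluster, so it adds at most $K\log C$ to the loss, in any dimension. In general it is not the predictive distribution of a prior.

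### 2.3 Random Clusters

The lower bounds use i.i.d. Gaussian inputs around a random center. Let $\mu=\mathcal N(0,(900r^2/N)I)$, which concentrates near radius $30r$. For independent $c,g_1,g_2,\dots\sim\mu$, the **random cluster** consists of the points
$$x_i=\sqrt{1-\tau_0}\,c+\sqrt{\tau_0}\,g_i,\qquad \tau_0=\frac{\rho^2}{3600r^2}. \tag{2}$$
Its typical radius is $\rho/2$. Local averages are given by the Ornstein–Uhlenbeck operators
$$T_\tau h(c)=\int h\big(\sqrt{1-\tau}\,c+\sqrt\tau\,g\big)\,d\mu(g),\qquad 0<\tau<1 .$$
The Hermite polynomials $H_\alpha$ form an orthonormal basis of $L^2(\mu)$, and $T_\tau H_\alpha=(1-\tau)^{|\alpha|/2}H_\alpha$.

## 3 Finite-Distance Guarantees for Bayesian Classifiers

We first construct the extension, then show that it is optimal, and finally turn to GPs. Numerical constants are not optimized. The appendices contain all proofs.

### 3.1 The Dead-Leaves Residual

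Let $(c_j,t_j)_j$ be a unit-rate Poisson process on $\mathbb R^N\times(0,\infty)$, with independent uniform marks $s_j\in\mathbb Z_C$. Each point defines a feature
$$\mathrm{ReLU}\big(r^2/4-\|x-c_j\|^2\big),$$
which is an ordinary ReLU unit applied to $(x,\|x\|^2)$. Among the features that are positive at $x$, take the one with the smallest $t_j$, and let $S(x)$ be its mark. Almost surely this defines $S$ everywhere. The underlying partition is Matheron's dead-leaves model [5], also known as ball carving [6].

Given any base prior $q$, take $S$ independent of it and set
$$\widetilde q_y(x)=q_{y-S(x)}(x). \tag{3}$$
We call $S$ the **dead-leaves residual**. It depends only on $r$ and $C$, and at most $M$ features determine its values on $M$ inputs.

The probability that a single feature determines $S$ on a whole cluster is the following ratio.

**Lemma 1.** *If $x_1,\dots,x_n$ lie in a ball of radius $\rho\le r/4$, then*
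$$\frac{\mathrm{vol}\bigcap_iB(x_i,r/2)}{\mathrm{vol}\bigcup_iB(x_i,r/2)}\ \ge\ \exp\Big(-\min\big\{10\Delta+9\sqrt{\Delta\log 2n},\ 5\sqrt{\Delta N}\big\}\Big).$$

This controls the loss $\widetilde{\mathcal L}$ of the extended prior.

**Theorem 2 (Uniform Confidence at a Finite Distance).** *For every base prior, the extension (3) has the following properties.*

*(i) Under the posterior given any $\mathcal D$ of positive evidence, the restriction of $S$ to the far points has its prior law and is independent of $q$. In particular, the extension is $(r,1/C)$-aware.*

*(ii) For every $(K,\rho)$-clustered dataset with at most $M$ points and arbitrary labels,*
$$\widetilde{\mathcal L}(\mathcal D)\le\mathcal L(\mathcal D)+(16+\log C)\,K\,\psi(M/K).$$

RGPR is based on an approximate decomposition into a posterior network and a prior residual. By (i), such a decomposition holds exactly here at all far points.

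Part (ii) also controls predictions near the data. Suppose the labels are drawn from the base model. Then $\mathbb E[\widetilde{\mathcal L}-\mathcal L]$ is the sum of the expected KL divergences between the two models' successive predictions. For fixed $K$, this sum stays bounded as $M\to\infty$.

One may also apply $S$ to a fixed representation of the input. Distances and $N$ then refer to the representation space.

### 3.2 No Prior Does Better

An aware prior need not come from a partition, and for $\kappa>1/C$ it may have dependence at all distances. Nevertheless, in high dimension, the average of a function over a cluster can be recovered from samples that avoid a given ball of radius $r$. Condition (1) therefore constrains these averages too.

Fix a measurable target labeling $y^\circ:\mathbb R^N\to\mathbb Z_C$, and let $F(x)=q_{y^\circ(x)}(x)$ be the probability that $q$ gives to the correct label.

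**Lemma 3 (Local Averages).** *Suppose (1) holds for all datasets with at most $16^N$ points and all far test points outside a measurable set $E$ with $\mu(E)\le2^{-N}$. Then for every $0<\tau<1$,*
$$\mathbb E\int(T_\tau F-\kappa)_+^2\,d\mu\ \le\ 4e^{-N\tau/2}.$$

So an aware prior gives exponentially small mass to functions that are confidently correct on a typical cluster. This leads to the main result.

**Theorem 4 (Optimality).** *For every $\kappa<1$ there is $c_\kappa>0$ with the following property. For every $(r,\kappa)$-aware prior and every measurable $y^\circ$, some $(K,\rho)$-clustered dataset with at most $M$ points, labeled by $y^\circ$, has*
$$\mathcal L(\mathcal D)\ \ge\ c_\kappa\,K\,\psi(M/K).$$
*If $K\le4^N$, its inputs can be taken in any prescribed ball of radius $61r$.*

The point mass at the deterministic classifier $y^\circ$ has zero loss on these datasets. Applying Theorem 2 to it gives
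$$\inf_{(r,\kappa)\text{-aware priors}}\ \sup_{\mathcal D}\ \mathcal L(\mathcal D)\ =\ \Theta\big(K\,\psi(M/K)\big),$$
where $\mathcal D$ ranges over the $(K,\rho)$-clustered datasets with at most $M$ points labeled by $y^\circ$. The constants depend only on $\kappa$ and $C$. As $M\to\infty$, the cost per cluster is $\Theta(1+N\rho/r)$.

To see the idea, label $n$ points of the random cluster by $y^\circ$. Then $\mathbb E Z(\mathcal D)=\mathbb E\int(T_{\tau_0}F)^n\,d\mu$. Lemma 3 and Markov's inequality give, for every $\varepsilon>0$,
$$\mathbb E Z(\mathcal D)\le(\kappa+\varepsilon)^n+4\varepsilon^{-2}e^{-\Delta/7200}. \tag{4}$$
Now $Z(\mathcal D)^{1/n}$ is the geometric mean of the probabilities predicted for the correct labels. By (4) and Jensen's inequality, its expectation is at most $\kappa+o(1)$ when $n=o(\Delta)$. In this range, the cap on far-away confidence also limits performance on i.i.d. data. The remaining term of $\psi$ comes from applying Lemma 3 at an intermediate scale.

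The cost arises because the prior is chosen before the data are located. If a ball of radius $\rho$ containing them is known in advance, a cost of $\log C$ suffices: use one random label shift inside the ball and uniform probabilities outside. Theorem 4 shows that knowing the location only up to $61r$ is of no help. Centering the prior on the data, as RGPR does, is thus a substantive step.

For $\kappa>1/C$, the proof applies (1) to large datasets. The following records what remains if the guarantee is required only for small ones.

**Corollary 5.** *Let $K=1$.*

*(i) If $\kappa=1/C$, Theorem 4 holds when (1) is assumed only for datasets with at most one point.*

*(ii) If (1) is assumed only for datasets with at most $J\ge16$ points, Theorem 4 holds with $N$ replaced by $\min\{N,\lfloor\log_{16}J\rfloor\}$ in $\Delta$ and $\psi$.*

### 3.3 Gaussian Processes Pay Exponentially

Let $k(x,z)=\langle\phi(x),\phi(z)\rangle$, where $\phi$ is any measurable map into a separable Hilbert space. This includes the kernels of linearized networks, of infinitely wide networks and of RGPR.

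A **GP classifier** is a prior $q=\mathrm{softmax}(f)$ whose logits are independent GPs with a common kernel $k$ and arbitrary measurable means. For $C=2$ only the difference of the logits matters, so independence and the common kernel are no restriction.

**Theorem 6 (Exponential Cost of GP Classifiers).**

*(i) If a GP classifier is $(r,\kappa)$-aware for some $\kappa<1$, then $k(x,z)=0$ whenever $\|x-z\|>r$.*

*(ii) In that case, for every measurable $y^\circ$, some $(K,\rho)$-clustered dataset with at most $M$ points, labeled by $y^\circ$, has*
$$\mathcal L(\mathcal D)\ \ge\ c_{\kappa,C}\min\big\{M,\ Ke^{\Delta/7200}\big\},$$
*where $c_{\kappa,C}>0$ depends only on $\kappa$ and $C$.*

*(iii) Some $(r,1/C)$-aware GP classifier has $\mathcal L(\mathcal D)\le e^{O(1+\Delta)}\log^2(CM)$ on all $(1,\rho)$-clustered datasets with $M$ points and a constant label.*

Thus a GP with the guarantee needs $e^{\Theta(\Delta)}$ examples even to learn that one cluster has a single label.

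Part (i) also shows that the binary GP prior underlying RGPR has no finite radius valid for all datasets. At the pair $(\alpha x,2\alpha x)$ with $x\neq0$, its spline kernel is of order $\alpha^3$ and its network kernel is $O(\alpha^2)$. Their sum is nonzero for all large $\alpha$.

One might ask only for a large posterior variance at far points, which does not force the kernel to vanish. This does not avoid the obstruction. Let $\sigma(x\mid X)=\mathrm{dist}(\phi(x),\mathrm{span}\,\phi(X))$ be the posterior standard deviation after noise-free observations at a finite set $X$.

**Theorem 7 (Far-Away Variance Persists on the Data).** *Suppose $\sigma(x\mid X)\ge\eta$ whenever $x$ is far from $X$. Then $n+1$ points $x_0,\dots,x_n$ of the random cluster satisfy*
$$\mathbb E\,\sigma(x_0\mid x_1,\dots,x_n)\ \ge\ \eta-2(n+1)^2e^{-\Delta/7200}\Big(\int k(x,x)^2\,d\mu\Big)^{1/4}.$$

For a normalized kernel, any constant uncertainty guaranteed at outliers therefore persists at fresh inliers until $n$ is exponential in $\Delta$. The theorem also holds with Gaussian observation noise. Indeed, noise increases the variance, and repeating the inputs recovers the noise-free hypothesis.

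## 4 Related Work

The closest work is [3], whose guarantee is asymptotic and concerns an approximate predictive distribution. The finite radius of [4] is non-Bayesian and depends on the fitted density model. Liu et al. [7] advocate distance-awareness and implement it with a GP output layer. Mondrian forests [8] use random partitions to revert gradually to the prior away from the data. To our knowledge, the cost of a finite-distance guarantee has not previously been determined over all priors.

Several limitations of GPs are known. Karvonen and Oates [9] show that the Gaussian kernel can be overconfident even in regions without data. Donhauser et al. [10] and Giordano et al. [11] give lower bounds for rotation-invariant kernels and for compositional targets, respectively. Our bounds derive from the uncertainty guarantee and hold even for constant targets. For stationary kernels, it is classical that compact support forces short correlation lengths in high dimension [12]. Lemma 10 below is a nonstationary counterpart.

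The partition in Section 3.1 is not new [5, 6]. Among random partitions into cells of bounded diameter, the order $N\rho/r$ for keeping a ball intact is also known to be optimal [13]. Theorem 4 obtains the same order for every random field satisfying the much weaker condition (1). Lemma 3 is inspired by Lévy's observation that Brownian motion indexed by a Hilbert space is determined by distant values [14]. Its proof uses the low-degree estimator of Linial, Mansour and Nisan [15] as a test of (1). Bounding the agreement of many noisy copies by reverse hypercontractivity [16] is an idea of Mossel et al. [17].

## 5 Conclusion

Infinitely many features can give any BNN exactly uniform confidence at a finite distance from its data. The dead-leaves residual does so at the smallest possible worst-case cost, up to constants. At fixed $r/\rho$ this cost is linear in the dimension, whereas a GP pays exponentially.

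These results are statistical, and we do not claim that the extended posterior is cheap to compute near the data. The constants in the lower bounds are too small for numerical use. It remains open whether Corollary 5(ii) is tight when $\log J\ll N$.

## Appendix A: The Dead-Leaves Partition

**Proof of Lemma 1.** Put $R=r/2$ and assume $\|x_i\|\le\rho\le R/2$. The intersection contains $B(0,R-\rho)$, and the union lies in $B(0,R+\rho)$. Since $\log\frac{1+u}{1-u}\le2.2u$ on $[0,1/2]$, the ratio is at least $e^{-5N\rho/r}=e^{-5\sqrt{\Delta N}}$.

For the other bound, let $u$ be uniform on the unit sphere, and set
$$h(u)=\max_i|\langle u,x_i\rangle|,\qquad a=\sqrt N\rho/R=2\sqrt\Delta,\qquad \ell=\sqrt{2\log 2n}.$$
The standard estimate $\mathbb Ee^{\lambda\langle u,x\rangle}\le e^{\lambda^2\|x\|^2/(2N)}$ gives, for all $\theta>0$,
$$\mathbb E e^{\theta Nh/R}\le e^{\ell^2/2+\theta^2a^2/2}.$$
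Jensen's inequality, with $\theta=\ell/a$ and $\theta=1+\ell/a$ respectively, yields
$$\mathbb E[Nh/R]\le a\ell,\qquad \mathbb Ee^{Nh/R}\le e^{a^2/2+a\ell}.$$

Let $V=\mathrm{vol}\,B(0,R)$. A point $tu$ of the union has $t\le R+h(u)$. In polar coordinates, the union therefore has volume at most
$$V\,\mathbb E(1+h/R)^N\le Ve^{a^2/2+a\ell}.$$

Conversely, $\|tu-x_i\|^2\le(t+h(u))^2+\rho^2$. So $tu$ lies in the intersection whenever $0\le t\le R-\rho^2/R-h(u)$. By Jensen's inequality and $1-v\ge e^{-2v}$ on $[0,3/4]$, the intersection has volume at least
$$V\big(1-\rho^2/R^2-\mathbb Eh/R\big)^N\ge Ve^{-2a^2-2a\ell}.$$
Finally, $\frac52a^2+3a\ell\le10\Delta+9\sqrt{\Delta\log 2n}$. ∎

## Appendix B: Proofs

To combine clusters, we use the Harris–FKG inequality for Poisson processes.

**Lemma 8 ([18, Theorem 20.4]).** *Consider a Poisson process and a measurable subset $A$ of its state space. Two events that are each preserved by adding points in $A$ and by deleting points outside $A$ are nonnegatively correlated.*

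**Proof of Theorem 2.** (i) No feature is positive both at a training input and at a far point. The values of $S$ on these two sets therefore depend on disjoint regions of the Poisson process. So the restriction of $S$ to the far points is independent of $(q,S(x_1),\dots,S(x_M))$. The likelihood depends only on the latter tuple, which proves the first claim. For far $x_*$, the shift $S(x_*)$ is thus uniform and independent of $q$ under the posterior. Averaging (3) over it gives $1/C$.

(ii) The two models have the same likelihood when $S$ vanishes on the data. Hence
$$\widetilde Z(\mathcal D)\ge Z(\mathcal D)\,P,\qquad P=\mathbb P\big(S(x_m)=0\text{ for all }m\big).$$
Split the inputs into $K$ groups of sizes $n_1,\dots,n_K\ge0$, each within a ball of radius $\rho$. For a nonempty group, consider the earliest feature that is positive at one of its points. Its center is uniform on the union of the balls $B(x_i,r/2)$, and its mark is independent and uniform. So $S$ vanishes on the group with probability at least $1/C$ times the ratio in Lemma 1.

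The event $S(x)=0$ says that, among the features positive at $x$, one with mark $0$ precedes all those with other marks. It is preserved by adding points with mark $0$ and deleting points with other marks. The same is true of intersections of such events. By Lemma 8, $P$ is at least the product of the group probabilities.

Concavity of $n\mapsto\sqrt{\log(2+2n)}$ now gives
$$-\log P\le K\Big(\log C+\min\big\{10\Delta+9\sqrt{\Delta\log(4M/K)},\ 5\sqrt{\Delta N}\big\}\Big).$$
Applying Lemma 8 to single inputs also gives $-\log P\le M\log C$. Since $9\sqrt{\Delta\log4}\le6(1+\Delta)$, these bounds imply the claim. ∎

The lower bounds use three elementary facts about $\mu$.

**(F1)** The unit ball has volume at most $(2\pi e/N)^{N/2}$. Bounding the density of $\mu$ by its maximum gives $\mu(B(x,tr))\le(t\sqrt e/30)^N$ for all $x$. In particular, $\mu(B(x,r))\le16^{-N}$ and $\mu(B(x,2r))\le8^{-N}$.

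**(F2)** There are $\binom{2N}{N}\le4^N$ multi-indices with $|\alpha|\le N$.

**(F3)** Call an $n$-point random cluster *regular* if $c,g_1,\dots,g_n$ all have norm at most $60r$. A regular cluster lies in a ball of radius $\rho$ and in $B(0,61r)$. Since $\mathbb P(\chi_N^2>4N)\le(4e^{-3})^{N/2}\le e^{-0.8N}$, regularity has probability at least $1/2$ when $N\ge5$ and $n\le e^{N/2}$.

**Proof of Lemma 3.** Put $G=F-\kappa$, so that $|G|\le1$. Draw $c,g\sim\mu$ independently of each other and of $q$, and let $x=\sqrt{1-\tau}\,c+\sqrt\tau\,g$. Then $x\sim\mu$ and $\mathbb E[G(x)\mid q,c]=T_\tau G(c)$.

*Step 1: estimating the local average from far data.* Define
$$Q(c,z)=\sum_{|\alpha|\le N}(1-\tau)^{|\alpha|/2}H_\alpha(c)H_\alpha(z),\qquad w(c)=\|Q(c,\cdot)\|_{L^2(\mu)}.$$
By (F2), $\mathbb E\,w(c)\le2^N$. Let $J=16^N$. Draw independent $z_1,\dots,z_J\sim\mu$ and conditionally independent labels $y_j\sim q(z_j)$. Set
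$$U=\frac1J\sum_{j=1}^J\big(\mathbf 1\{y_j=y^\circ(z_j)\}-\kappa\big)\,Q(c,z_j)\,\mathbf 1\{\|z_j-x\|>r\}.$$
Given $(q,c,x)$, the standard deviation of $U$ is at most $4^{-N}w(c)$, and its mean is
$$\int G(z)Q(c,z)\,d\mu(z)-\int_{B(x,r)}G(z)Q(c,z)\,d\mu(z).$$
By Cauchy–Schwarz and (F1), the second integral is at most $4^{-N}w(c)$ in absolute value. The first is the part of $T_\tau G$ of degree at most $N$. It differs from $T_\tau G$ by at most $(1-\tau)^{N/2}\le e^{-N\tau/2}$ in $L^2(\mu)$. Therefore
$$\mathbb E\,|U-T_\tau G(c)|\le e^{-N\tau/2}+2\cdot2^{-N}. \tag{5}$$

*Step 2: applying the guarantee.* Let $\chi(u)=\min\{u_+,1\}$. Condition on $c$, $x$ and all $z_j$, and suppose $x\notin E$. Then $U$ is a function of the dataset $\mathcal D$ formed by the pairs $(z_j,y_j)$ with $\|z_j-x\|>r$. Summing over its possible labelings, the conditional expectation of $G(x)\chi(U)$ is
$$\sum_{\mathcal D}\chi(U(\mathcal D))\Big[Z\big(\mathcal D\cup(x,y^\circ(x))\big)-\kappa Z(\mathcal D)\Big].$$
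Each bracket is nonpositive by (1), or zero if $Z(\mathcal D)=0$. Hence
$$\mathbb E[G(x)\chi(U)]\le\mu(E)\le2^{-N}.$$

*Step 3: conclusion.* Since $T_\tau G\le1$ and $\chi$ is 1-Lipschitz, (5) gives
$$\mathbb E\,(T_\tau G(c))_+^2=\mathbb E\big[G(x)\,\chi(T_\tau G(c))\big]\le e^{-N\tau/2}+3\cdot2^{-N}\le4e^{-N\tau/2}.\qquad∎$$

The proof of Theorem 4 also needs Gaussian reverse hypercontractivity. For $a\ne0$, write $\|h\|_a=(\int h^a\,d\mu)^{1/a}$.

**Lemma 9 (Borell [16]).** *Let $h\ge0$ be bounded and measurable, let $b<a<1$ be nonzero, and let $0<\beta<1$. If $1-\beta\le(1-a)/(1-b)$, then $\|T_\beta h\|_b\ge\|h\|_a$.*

Let $0\le h\le1$ with $\int h\,d\mu>0$. The choice $a=-b=\beta/2$ satisfies the hypothesis. For $0<u\le1$ we have $(1-u)^n\le e^{-nu}\le(nu)^{-\beta/2}$. Since also $h^{\beta/2}\ge h$, we obtain
$$\int(1-T_\beta h)^n\,d\mu\le n^{-\beta/2}\int(T_\beta h)^{-\beta/2}\,d\mu\le\frac{n^{-\beta/2}}{\int h\,d\mu}. \tag{6}$$

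**Proof of Theorem 4.** In Steps 1 and 2 we assume only the hypothesis of Lemma 3. Put $\varepsilon=(1-\kappa)/2$, so that $\kappa+\varepsilon=1-\varepsilon$.

*Step 1: an intermediate scale.* Let $\mathcal D$ be an $n$-point random cluster labeled by $y^\circ$. Take $\tau_0<\tau<1$ and $\beta=\tau_0/\tau$. Comparing covariances shows that the inputs (2) have the same joint law as
$$x_i=\sqrt{1-\tau}\,c'+\sqrt\tau\,\big(\sqrt{1-\beta}\,g'+\sqrt\beta\,g_i\big),$$
with independent $c',g',g_i\sim\mu$. Given $(q,c')$, put $h(g)=1-F(\sqrt{1-\tau}\,c'+\sqrt\tau\,g)$. Then
$$\int h\,d\mu=1-T_\tau F(c'),\qquad \mathbb E\Big[\prod_iF(x_i)\ \Big|\ q,c'\Big]=\int(1-T_\beta h)^n\,d\mu .$$
By Lemma 3, $\int h\,d\mu\ge\varepsilon$ except with probability at most $4\varepsilon^{-2}e^{-N\tau/2}$. So (6) gives
$$\mathbb EZ(\mathcal D)\le4\varepsilon^{-2}e^{-N\tau/2}+\varepsilon^{-1}n^{-\tau_0/(2\tau)}. \tag{7}$$

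*Step 2: one cluster.* We claim that, for every integer $n\ge1$, some $(1,\rho)$-clustered dataset in $B(0,61r)$ with at most $n$ points has loss at least $c'_\kappa\psi(n)$.

Markov's inequality gives $\mu(B(0,60r))\ge3/4>\mu(E)$, so this ball contains a point outside $E$. By (1) for the empty dataset, that point alone has loss at least $c_0=\log(1/\kappa)$. This settles $N\le4$, where $\psi\le3$.

For $N\ge5$, use a random cluster with $n'=\min\{n,\lfloor e^{N/2}\rfloor\}$ points. Then
$$\min\{N,\log n\}\le4\log n',\qquad \min\{n,\Delta\}=\min\{n',\Delta\}.$$

If $\log n'\le\Delta$, then $\psi(n)\le1+3\min\{n',\Delta\}$, and (4) gives
$$\mathbb EZ\le5\varepsilon^{-2}\exp\big(-\varepsilon\min\{n',\Delta\}/7200\big).$$

If $\log n'>\Delta$, then $\psi(n)\le1+3\sqrt{\Delta\log n'}$. The value $\tau=\sqrt{\tau_0(\log n')/N}$ lies in $(\tau_0,1)$, and (7) gives
$$\mathbb EZ\le5\varepsilon^{-2}\exp\big(-\sqrt{\Delta\log n'}/120\big).$$

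By (F3), some regular cluster has $Z\le2\,\mathbb EZ$. In both cases its loss is at least $c_1\psi(n)-c_2$, where $c_1,c_2>0$ depend only on $\kappa$. Take either this cluster or the single point, whichever has larger loss. The claim follows from
$$\max\{c_0,\ c_1\psi(n)-c_2\}\ge\frac{c_0c_1}{c_0+c_2}\,\psi(n). \tag{8}$$

*Step 3: several clusters.* Put $n=\lfloor M/K\rfloor$ and choose the clusters one at a time. Suppose fewer than $K$ have been chosen, forming a dataset $\mathcal D'$. If $Z(\mathcal D')=0$, we are done.

Otherwise, regard the posterior given $\mathcal D'$ as a new prior. Its loss on $\mathcal D$ is $\mathcal L(\mathcal D'\cup\mathcal D)-\mathcal L(\mathcal D')$. It satisfies (1) outside the set $E$ of points within distance $r$ of an input of $\mathcal D'$.

If $K\le4^N$, then (F1) gives $\mu(E)\le K8^{-N}\le2^{-N}$, and we keep the origin at the center of the prescribed ball. For larger $K$, move the origin far enough from the bounded set $E$ that $\mu(E)\le2^{-N}$. In either case, Step 2 supplies another cluster that adds at least $c'_\kappa\psi(n)$ to the loss. Finally, $\psi(M/K)\le2\psi(n)$. ∎

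The remaining proofs use the fact that covariances of finite range are small within a cluster.

**Lemma 10.** *Let $A,B$ be measurable maps into a separable Hilbert space, with $\|A(x)\|\le1$ and $B\in L^2(\mu)$. Suppose $\langle A(x),B(z)\rangle=0$ whenever $\|x-z\|>r$. If $x_1,x_2$ are given by (2), with any $\tau\in(0,1)$ in place of $\tau_0$, then*
$$\big|\mathbb E\langle A(x_1),B(x_2)\rangle\big|\le\big(e^{-N\tau}+2^{-N}\big)\|B\|_{L^2(\mu)}.$$
*For $\tau=\tau_0$, the factor in parentheses is at most $2e^{-\Delta/3600}$.*

**Proof.** In terms of Hermite coefficients, the expectation is $\sum_\alpha(1-\tau)^{|\alpha|}\langle A_\alpha,B_\alpha\rangle$. The terms with $|\alpha|>N$ contribute at most $e^{-N\tau}\|B\|_{L^2(\mu)}$ in absolute value. The others sum to
$$\iint\langle A(x),B(z)\rangle\sum_{|\alpha|\le N}(1-\tau)^{|\alpha|}H_\alpha(x)H_\alpha(z)\,d\mu(x)\,d\mu(z).$$
In $L^2(\mu\otimes\mu)$, the first factor has norm at most $4^{-N}\|B\|_{L^2(\mu)}$ by (F1). The second has norm at most $2^N$ by (F2). Cauchy–Schwarz completes the proof. ∎

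**Proof of Corollary 5.** For $K=1$, the proof of Theorem 4 uses only the conclusion of Lemma 3 and condition (1) for the empty dataset.

(i) The assumption gives $\mathbb EF(x)=1/C$, and $\mathbb E[F(x)F(z)]=1/C^2$ when $\|x-z\|>r$. Apply Lemma 10 to $A(x)=B(x)=F(x)-1/C$, viewed as square-integrable random variables. (By joint measurability, they span a separable space.) This gives
$$\mathbb E\int(T_\tau F-1/C)^2\,d\mu\le e^{-N\tau}+2^{-N},$$
which implies the conclusion of Lemma 3.

(ii) Restrict the prior to an affine subspace of the stated dimension through the center of the prescribed ball. Lemma 3 applies there. ∎

**Proof of Theorem 6.** (i) Suppose $\|x-z\|>r$ and $k(x,z)\ne0$, so that $k(z,z)>0$. Write $f(x)=af(z)+W$, where $a=k(x,z)/k(z,z)$ and $W$ is independent of $f(z)$. Let $Y=\{0\}$ if $a>0$, and $Y=\mathbb Z_C\setminus\{0\}$ if $a<0$.

Let $\mathcal D$ contain $J$ copies of $(z,y)$ for each $y\in Y$. Its likelihood is $(\prod_{y\in Y}q_y(z))^J$. On the simplex, this has a unique maximizer, the uniform distribution on $Y$. The prior of $q(z)$ has full support, so its posterior concentrates at this maximizer as $J\to\infty$. Hence $a(f_0(z)-f_y(z))\to+\infty$ in posterior probability for every $y\ne0$. The law of $W$ is unaffected by the data. Thus $p(0\mid x,\mathcal D)\to1$, contradicting (1).

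(ii) First consider one cluster with at most $n$ points. A single point has loss at least $\log(1/\kappa)$, which suffices if $e^{\Delta/7200}<4$. Otherwise, take a random cluster of size $n'=\min\{n,\lfloor e^{\Delta/7200}/4\rfloor\}$. Then (F3) applies.

Let $e(x)=\phi(x)/\|\phi(x)\|$, with $e(x)=0$ if $\phi(x)=0$. Let $R$ be the $n'\times n'$ matrix with unit diagonal and off-diagonal entries $\langle e(x_i),e(x_j)\rangle$. By (i), Lemma 10 applies to $A=B=e\otimes e$, so
$$\mathbb E\|R-I\|_F^2\le2n'^2e^{-\Delta/3600}\le1/8 .$$
By Markov's inequality and (F3), some regular cluster has $\|R-I\|_F^2\le1/2$. Fix such a cluster.

Write $f_y(x_i)=\mathbb Ef_y(x_i)+\sqrt{k(x_i,x_i)}\,\xi_{yi}$, where the $C$ vectors $\xi_y$ are independent with law $\mathcal N(0,R)$. Under $\mathcal N(0,I)$, the density ratio $d\mathcal N(0,R)/d\mathcal N(0,I)$ has second moment
$$\det\big(I-(R-I)^2\big)^{-1/2}\le\big(1-\|R-I\|_F^2\big)^{-1/2}\le\sqrt2 .$$
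Replacing $R$ by $I$ makes the $F(x_i)$ independent and preserves their marginals. Moreover, $\mathbb EF(x_i)^2\le\mathbb EF(x_i)\le\kappa$. By Cauchy–Schwarz,
$$Z(\mathcal D)=\mathbb E\prod_iF(x_i)\le2^{C/4}\kappa^{n'/2}.$$
Combining this with the single-point bound as in (8) gives a loss of at least $c\min\{n,e^{\Delta/7200}\}$, where $c>0$ depends only on $\kappa$ and $C$.

For $K$ clusters, repeat the argument with $n=\lfloor M/K\rfloor$ around $K$ origins at mutual distance at least $200r$. By (i), the logits on different clusters are independent, so the losses add.

(iii) Take zero means and
$$k(x,z)=\frac{\mathrm{vol}\big(B(x,r/2)\cap B(z,r/2)\big)}{\mathrm{vol}\,B(0,r/2)} .$$
Independence beyond distance $r$ and symmetry between the classes give $(r,1/C)$-awareness. Suppose the inputs lie in $B(z,\rho)$ and all have label $0$. By Lemma 1 for two points, $k(x_m,z)\ge b$ for all $m$, where $b=e^{-O(1+\Delta)}$.

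Let $t=1+\log(CM)$, and let $\nu$ be the prior with $f_0$ shifted by $(t/b)\,k(\cdot,z)$. By the Cameron–Martin formula, its KL divergence from the prior is $t^2/(2b^2)$. At each input,
$$\mathbb E_\nu[-\log q_0(x_m)]\le\sum_{y\ne0}\mathbb E_\nu\, e^{f_y(x_m)-f_0(x_m)}\le Ce^{1-t}=1/M .$$
The evidence lower bound now gives $\mathcal L(\mathcal D)\le1+t^2/(2b^2)$. ∎

**Proof of Theorem 7.** We may assume that $\eta>0$ and that the integral is finite. Let $v(x)$ be the component of $\phi(x)$ orthogonal to the closed span of $\{\phi(z):\|z-x\|>r\}$. By hypothesis, $\|v(x)\|\ge\eta$.

The map $v$ is measurable. Indeed, choose a countable dense subset $\{(z_i,\phi(z_i))\}$ of the graph of $\phi$. Then $v(x)$ is the limit, as $j\to\infty$, of the components of $\phi(x)$ orthogonal to $\{\phi(z_i):i\le j,\ \|z_i-x\|>r\}$.

Put $e(x)=v(x)/\|v(x)\|$. Then $\langle e(x),\phi(x)\rangle\ge\eta$, and $\langle e(x),\phi(z)\rangle=0$ when $\|x-z\|>r$. Let
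$$\Gamma=\sum_{i\ne j}|\langle e(x_i),\phi(x_j)\rangle| .$$
Lemma 10 with $A=e\otimes e$ and $B=\phi\otimes\phi$ bounds the second moment of each summand. Hence
$$\mathbb E\,\Gamma\le2(n+1)^2e^{-\Delta/7200}\Big(\int k(x,x)^2\,d\mu\Big)^{1/4}.$$

Take any coefficients $w_0=1,w_1,\dots,w_n$, and choose $i$ maximizing $|w_i|$. Pairing with the unit vector $e(x_i)$ gives
$$\Big\|\sum_jw_j\phi(x_j)\Big\|\ \ge\ |w_i|\,(\eta-\Gamma)_+\ \ge\ \eta-\Gamma .$$
The infimum of the left side over $w_1,\dots,w_n$ is $\sigma(x_0\mid x_1,\dots,x_n)$. Taking expectations proves the theorem. ∎
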